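\documentclass{article}

\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Dimension in Nonconvex Learning under Heavy-Tailed Noise:\\
A Sum for Goldstein Stationarity, a Product for Near-Stationarity}
\author{Claude}
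\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the gradient noise has a bounded $p$th moment with $p\in(1,2]$, then estimating a single gradient to accuracy $\epsilon$ takes about $\epsilon^{-q}$ samples, where $q=p/(p-1)$.
The known guarantees for population stationarity of nonsmooth losses under such noise multiply this number by the dimension $d$ or by the number of descent steps.
We show that whether a product is necessary depends on the notion of stationarity.
For Goldstein stationarity, we give a polynomial-time multi-pass algorithm that uses $\widetilde O(d+\epsilon^{-q})$ samples, with only logarithmic dependence on the radius and the initial gap.
It requires a balance condition on the noise, which holds for symmetric, $\alpha$-stable and small-ball noise.
An arbitrary additional noise component bounded by $B$ costs $\widetilde O(dB/\epsilon)$ more samples.
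For balanced noise, the minimax rate is therefore $n^{-(p-1)/p}$, up to logarithms, in every dimension up to nearly $n$.
For near-stationarity, the property certified by Moreau envelopes, we prove that the minimax sample complexity without weak convexity is $\widetilde\Theta(d\,\epsilon^{-q})$.
The lower bound holds for learners with unlimited computation, on instances where our first result gives the sum.
\end{abstract}

\section{Introduction}

Consider the population risk
\begin{equation}\label{eq:risk}
F(x)=\E_{\xi\sim\mathcal D}[f(x;\xi)],\qquad x\in\R^d,
\end{equation}
of a loss that may be nonconvex and nonsmooth.
A learner receives $n$ independent samples from $\mathcal D$, may reuse them freely, and must return an approximately stationary point of $F$.
The gradient noise is assumed to have only a finite $p$th moment for some $p\in(1,2]$.
Throughout, $q=p/(p-1)$.

Let $\partial F$ be the Clarke subdifferential, and let $\partial_\delta F(x)$ be the convex hull of the sets $\partial F(y)$ over $\|y-x\|\le\delta$.
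There are two standard targets.
A point $x$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if $\dist(0,\partial_\delta F(x))\le\epsilon$.
It is \emph{$(\delta,\epsilon)$-near-stationary} if $\dist(0,\partial F(y))\le\epsilon$ for some $y$ with $\|y-x\|\le\delta$.
The second property is stronger, and it is the one that a small gradient of the Moreau envelope certifies.

Chen, Wei, Yuan and Luo \cite{chen} bound the generalization error of gradients by a stability term plus a sampling term of order $n^{-(p-1)/p}$.
The sampling term is the error of estimating the gradient at one fixed point.
To keep the stability term small, their algorithm stops before it has seen most of the data, and their final rate for Goldstein stationarity is $n^{-(p-1)/(3p-1)}$.
They also dispense with the weak convexity used in earlier work, but they do so by replacing the Moreau envelope with the Goldstein subdifferential.
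This leaves two questions.
Can an algorithm optimize for as long as it needs and pay only the sampling term?
And was the change of target necessary, or can near-stationarity also be learned without weak convexity at a dimension-independent rate?

We answer the first question for a broad class of noise distributions, and the second in full.
Table~\ref{tab:comparison} places the results next to earlier ones.
\begin{itemize}[leftmargin=0.6cm]
\item We introduce a \emph{balance} condition, which says that the bias caused by clipping is controlled by the clipped $p$th moment.
Suppose that the noise consists of a balanced part and a part bounded by $B$.
Then $\widetilde O(d+dB/\epsilon+(\sigma/\epsilon)^q)$ samples suffice to find a Goldstein stationary point of $F$ with high probability (Theorem~\ref{thm:goldstein}).
The same bound holds for the gradient norm when $F$ is smooth, and the last term is necessary.
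In particular, the cost of balanced heavy tails is never multiplied by the dimension.
\item Under the Lipschitz assumption of \cite{chen}, we show that $\widetilde\Theta(d(L/\epsilon)^q)$ samples are necessary and sufficient for near-stationarity (Theorem~\ref{thm:near} and Proposition~\ref{prop:net}).
Hence no notion of stability, and no algorithm, gives a dimension-independent Moreau envelope guarantee without weak convexity.
The hard instances satisfy the hypotheses of Theorem~\ref{thm:goldstein} with $B=O(\epsilon)$, so the sum and the product occur on the same problems.
\end{itemize}

\begin{table}[t]
\centering
\caption{Sample complexity for population stationarity without weak convexity. Here $q=p/(p-1)$, and $\Delta$ is the initial gap. The $p$-integrable Lipschitz condition is Assumption~\ref{ass:lip}. Factors depending only on $p$ and $\kappa$ are suppressed.}
\label{tab:comparison}
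\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Target & Samples & Assumptions & Reference\\
\midrule
Goldstein & $O\big(((L+\Delta/\delta)/\epsilon)^{2q+1}\big)$ & $p$-integrable Lipschitz & \cite{chen}\\
Goldstein & $\widetilde O\big(\frac{\Delta}{\delta\epsilon}(L/\epsilon)^q\big)$ & $p$-integrable Lipschitz & \cite{liuwangzhang}\\
Goldstein & $\widetilde O\big(d(L/\epsilon)^2\big)$ & Uniform Lipschitz & \cite{klt}\\
Goldstein & $\widetilde O\big(d+dB/\epsilon+(\sigma/\epsilon)^q\big)$ & Assumptions~\ref{ass:moment} and \ref{ass:balance} & \textbf{Theorem~\ref{thm:goldstein}}\\
Goldstein & $\Omega\big((\sigma/\epsilon)^q\big)$ & The same, with $B=0$ & Proposition~\ref{prop:lower}\\
\midrule
Near-stationary & $\widetilde\Theta\big(d(L/\epsilon)^q\big)$ & $p$-integrable Lipschitz & \textbf{Theorem~\ref{thm:near}}, Proposition~\ref{prop:net}\\
\bottomrule
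\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work and the ideas that we borrow.
Section~\ref{sec:goldstein} treats Goldstein stationarity, and Section~\ref{sec:near} treats near-stationarity.
Section~\ref{sec:conclusion} states what remains unproved.

\section{Related Work}\label{sec:related}

\subsection{Generalization for Nonconvex Problems}

Uniform convergence of gradients leads to errors of order $\sqrt{d/n}$ for smooth losses \cite{mei}, weakly convex losses \cite{ddgraph} and Goldstein stationarity \cite{klt}.
Stability gives dimension-independent bounds under bounded variance \cite{lei} and under heavy tails \cite{chen}.
For weakly convex losses, near-stationarity can be learned at a dimension-independent rate \cite{ddmodel,lei}.

\subsection{Adaptive Data Analysis}

A multi-pass method asks adaptively chosen questions about one sample, so our algorithm draws on adaptive data analysis.
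Updating a surrogate only when it gives a wrong answer goes back to Hardt and Rothblum \cite{hr}; see also \cite{huh}.
Union bounds over short transcripts are due to Dwork et al.\ \cite{dwork}, and analysts with restricted state were studied by Zrnic and Hardt \cite{zrnic}.

The closest work is that of Gribelyuk et al.\ \cite{grib}.
They answer $k$ bounded queries to accuracy $\epsilon$ with $\widetilde O(\sqrt k/\epsilon+1/\epsilon^2)$ samples.
They use a hierarchy of reweighted blocks in which corrections become rarer toward the top, and Algorithm~\ref{alg:oracle} has this architecture.
Applied to gradient queries, their bound needs bounded gradients and grows polynomially with the number of iterations.
Our version uses no privacy.
It uses weights adapted to $p$th moments and periodic resets that exploit the small memory of an optimizer.
The balance condition is what makes the cost of this memory additive.

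\subsection{Nonsmooth Nonconvex Optimization}

Goldstein stationary points can be found with a dimension-independent number of oracle calls \cite{zhang}.
Our outer loop is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{cmo}; see \cite{liuwangzhang} for heavy tails and \cite{kornowski} for lower bounds.
Kornowski and Shamir \cite{ks} showed that near-stationarity needs exponentially many local queries.
That result does not bound the number of samples, since their instances are noiseless and one sample reveals the whole function.
Our lower bound uses their channel function, together with exponentially many decoy directions in the manner of Feldman \cite{feldman}.
The new ingredient is a one-dimensional loss that hides the entrance of the channel from a learner who sees entire sample functions.

\section{Generalization Bounds for Goldstein Stationarity}\label{sec:goldstein}

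We first construct an oracle that answers a long sequence of adaptive queries from one sample.
We then use it to supply gradients to the online-to-nonconvex conversion.

\subsection{The Problem Setting}

We write $\|\cdot\|$ for the Euclidean norm, $\|\psi\|_p=(\E|\psi|^p)^{1/p}$ for a random variable $\psi$, and $\clip(s)=\max\{-1,\min\{1,s\}\}$.
We set $\sign(0)=1$.
For a function $\phi$ on the sample space $\Xi$, $\E\phi$ is its mean under $\mathcal D$.
The map $\nabla f$ is jointly measurable and may take any value where $f$ is not differentiable.

\begin{assumption}\label{ass:moment}
The function $F$ is $L$-Lipschitz and $F(x_0)-\inf F\le\Delta$.
For all $x$ in a set $\Omega$ of full Lebesgue measure, $F$ is differentiable at $x$ and the noise $Z(x;\xi)=\nabla f(x;\xi)-\nabla F(x)$ satisfies $\E Z(x;\xi)=0$ and $\E\|Z(x;\xi)\|^p\le\sigma^p$.
\end{assumption}

The truncation argument of \cite{chen} rests on the inequality $|\E\clip(\psi)|\le\E|\psi|^p$, which holds for every centered $\psi$.
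Our condition puts the clipped moment on the right-hand side.

\begin{definition}
A random variable $\psi$ is \emph{$\kappa$-balanced} if $|\E\clip(\psi)|\le\kappa\,\E|\clip(\psi)|^p$.
\end{definition}

\begin{assumption}\label{ass:balance}
There are $\kappa\ge1$, $B\ge0$ and a $\sigma$-field $\mathcal G$ on $\Xi$ with the following properties.
Put $V(x;\cdot)=\E[Z(x;\cdot)\mid\mathcal G]$ and $U=Z-V$.
Then $\|V(x;\xi)\|\le B$ almost surely for each $x\in\Omega$, and every element of
\[
\mathcal U=\operatorname{span}\{\langle u,U(x;\cdot)\rangle: u\in\R^d,\ x\in\Omega\}
\]
is almost surely $\kappa$-balanced conditionally on $\mathcal G$.
\end{assumption}

Symmetric variables are balanced because their clipping bias is zero.
The next lemma shows that a small-ball condition in the sense of Mendelson \cite{mendelson} also suffices.

\begin{lemma}\label{lem:smallball}
If $\E\psi=0$ and $\|\psi\|_p\le\kappa_0\|\psi\|_1$, then $\psi$ is $(2\kappa_0)^{p+q}$-balanced.
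\end{lemma}

\begin{proof}
Let $a=\|\psi\|_p>0$ and $\pi=\Prb(|\psi|\ge a/(2\kappa_0))$.
H\"older's inequality gives $a/\kappa_0\le\E|\psi|\le a/(2\kappa_0)+a\pi^{1/q}$, so $\pi\ge(2\kappa_0)^{-q}$.
Hence $\E|\clip(\psi)|^p\ge(2\kappa_0)^{-p-q}\min\{a^p,1\}$.
On the other hand, $|\E\clip(\psi)|\le\min\{a^p,1\}$.
\end{proof}

\begin{remark}
Assumption~\ref{ass:balance} covers the following cases.
The algorithm needs neither the noise distribution nor $\mathcal G$.
\begin{enumerate}[leftmargin=0.6cm]
\item With trivial $\mathcal G$ and $B=0$, it holds for every symmetric noise field.
By Lemma~\ref{lem:smallball}, it also holds for every jointly $\alpha$-stable field with $\alpha>p$, skewed or not.
Stable noise is the model proposed in \cite{simsekli}.
\item With trivial $\mathcal G$ and $B=0$, it holds if $\xi$ is log-concave and each $\nabla f(x;\xi)$ is a polynomial of degree $k$ in $\xi$.
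Such polynomials satisfy $\|\psi\|_2\le C^k\|\psi\|_1$ in any dimension \cite{cw}.
The dependence on $x$ is unrestricted.
\item Let $f(x;(a,y))=\frac12(h_x(a)-y)^2$ and $y=h^*(a)+\zeta$, where $\zeta$ is centered, independent of $a$, and has a finite $p$th moment.
Suppose that $|h_x|,|h^*|\le1$ and that $h_x(a)$ is $G$-Lipschitz in $x$.
Given $\mathcal G=\sigma(a)$, every element of $\mathcal U$ is a multiple of $\zeta$.
So the assumption holds with $B=4G$ and $\kappa=(2\|\zeta\|_p/\|\zeta\|_1)^{p+q}$, for every model $h$ and every feature distribution.
\item Any noise bounded by $B$ is covered by taking $\mathcal G$ to be the full $\sigma$-field.
\end{enumerate}
\end{remark}

Balance survives the addition of a small $\mathcal G$-measurable term.

\begin{lemma}\label{lem:closure}
Let $\psi$ be $\kappa$-balanced conditionally on $\mathcal G$, with $\kappa\ge1$.
Let $\nu$ be $\mathcal G$-measurable with $\E\nu=0$ and $|\nu|\le\nu_0:=(8\kappa)^{-1/(p-1)}$.
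Then $\psi+\nu$ is $68\kappa$-balanced.
\end{lemma}

\begin{proof}
Condition on $\mathcal G$.
Put $a=\E|\clip(\psi)|^p$, $a'=\E|\clip(\psi+\nu)|^p$ and $D=|\E\clip(\psi+\nu)-\nu|$.
The quantity $\clip(\psi+\nu)-\clip(\psi)-\nu$ vanishes when $|\psi|\le1/2$, and its absolute value is at most $|\nu|\le1/8$.
Also $\Prb(|\psi|>1/2)\le4a$ and $a\le2a'+2|\nu|^p$.
Therefore
\[
D\le2\kappa a\le4\kappa(a'+|\nu|^p).
\]
Since $4\kappa|\nu|^p\le|\nu|/2$ and $|\nu|\le(a')^{1/p}+D$, we get $|\nu|\le\max\{4(a')^{1/p},16\kappa a'\}$.
In the first case $|\nu|^p\le16a'$, and in the second $|\nu|^p\le|\nu|/(8\kappa)\le2a'$.
Thus $D\le68\kappa a'$.
Now average over $\mathcal G$ and use $\E\nu=0$.
\end{proof}

\subsection{Generalization Error for Reweighted Samples}

An \emph{analyst with memory $m$ and $K$ rounds} is a deterministic procedure with at most $2^m$ states and a fixed initial state.
Each nonterminal state specifies its round number in $[K]$, a query $\phi:\Xi\to[-1,1]$, and a next state for each answer $s\in\{-1,1\}$.
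The oracle tries to return the sign of $\E\phi$.

Fix $\bar\kappa\ge1$, $M\ge1$ and $v>0$ such that
\begin{equation}\label{eq:mv}
mv\le M^{-q}.
\end{equation}
Let $\mathcal V$ be a set of functions on $\Xi$ such that $\sum_{j=1}^h\theta_j\chi_j$ is $\bar\kappa$-balanced whenever $h\le m$, $|\theta_j|\le1$ and $\chi_j\in\mathcal V$.

\begin{definition}
A query $\phi$ is \emph{admissible} if $\E|\phi|^p\le v$, $|\E\phi|\le Mv$, and $\E|\phi-\E\phi-\chi|\le v$ for some $\chi\in\mathcal V$.
\end{definition}

Let $A=2\bar\kappa+2$ and $\gamma(s)=s-A|s|^p$.
To a list $(\theta_1\phi_1,\dots,\theta_h\phi_h)$ we attach the weight function
\begin{equation}\label{eq:weights}
w_h=\gamma'(\psi_h)\,\mathbf 1\{R_h<1\},\qquad\text{where}\qquad
\psi_h=\sum_{j\le h}\theta_j\phi_j,\qquad R_h=\sum_{j\le h}|\theta_j\phi_j|^p.
\end{equation}
The empty list has weight $w_0=1$.
The next lemma says that a sample reweighted in this way cannot keep erring in the direction of the entry that is about to be appended.

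\begin{lemma}\label{lem:excess}
Fix $h\le m$, admissible queries $\phi_1,\dots,\phi_h$, and $\theta_1,\dots,\theta_h\in[-1,1]$.
Let $\widehat\E$ denote the average over $N$ independent samples.
For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\sum_{j=1}^h\theta_j\bigl(\widehat\E[w_{j-1}\phi_j]-\E\phi_j\bigr)\le7A^2hv+\frac{3A^2t}{N}.
\]
\end{lemma}

\begin{proof}
Let $\chi_j$ witness the admissibility of $\phi_j$.
Define
\begin{gather*}
Q=\sum_j w_{j-1}\theta_j\phi_j,\qquad o=\sum_j\theta_j\E\phi_j,\qquad \chi=\sum_j\theta_j\chi_j,\qquad r=\sum_j|\phi_j-\E\phi_j-\chi_j|,\\
\Gamma=\min\{1,R_h+r\},\qquad X=\clip(\chi)-\tfrac A2|\clip(\chi)|^p.
\end{gather*}
We must bound $\widehat\E Q-o$.
Admissibility gives $\E\Gamma\le2hv$, and together with \eqref{eq:mv} it gives $|o|^p\le(hMv)^p\le hv\le1$.
We claim that, pointwise on $\Xi$,
\begin{equation}\label{eq:pointwise}
Q-o\le X+6A\Gamma+2Ahv.
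\end{equation}

The derivative of $|s|^p$ is $(p-1)$-H\"older with constant $2p$.
Hence $\gamma'(s)y\le\gamma(s+y)-\gamma(s)+2A|y|^p$ for all real $s$ and $y$.
If $k$ is the last index $j\le h$ with $R_{j-1}<1$, telescoping gives
\[
Q\le\gamma(\psi_k)+2AR_k.
\]
Since $\gamma\le1$ and $R_k\le2$, we always have $Q-o\le2+4A$.
This proves \eqref{eq:pointwise} when $\Gamma=1$, because $X\ge-1-A/2$ and $A\ge4$.

When $\Gamma<1$, we have $k=h$ and $\psi_h=\chi+o+r'$ with $|r'|\le r<1$.
Convexity gives $|\psi_h|^p\ge\frac12|\chi|^p-2|o|^p-2r$, so
\[
Q-o\le\chi-\tfrac A2|\chi|^p+2A|o|^p+(2A+1)r+2AR_h.
\]
The function $s-\frac A2|s|^p$ increases on $(-\infty,-1]$ and decreases on $[1,\infty)$.
Thus $\chi-\frac A2|\chi|^p\le X$, and \eqref{eq:pointwise} follows.

Because $\chi$ is $\bar\kappa$-balanced and $A/2=\bar\kappa+1$, we have $\E X\le-\E|\clip(\chi)|^p$.
Also $X^2\le A^2|\clip(\chi)|^p$.
The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives $\E e^{X/A^2}\le1$ and $\E e^{\Gamma}\le e^{4hv}$.
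By Chernoff's bound, with probability at least $1-2e^{-t}$,
\[
\widehat\E X\le A^2t/N\qquad\text{and}\qquad\widehat\E\Gamma\le4hv+t/N.
\]
Substituting into \eqref{eq:pointwise} yields $\widehat\E Q-o\le26Ahv+(A^2+6A)t/N$, which is enough since $A\ge4$.
\end{proof}

The oracle splits the data into $\Lambda$ blocks of size $N$, called \emph{levels}.
Level $\ell$ keeps a list and a counter.
Its estimate $a_\ell(\phi)$ is the average of $w\phi$ over its block, where $w$ is the weight \eqref{eq:weights} of its current list.
To \emph{reset} a level is to empty its list and set its counter to zero.
To \emph{tick} some levels is to add one to their counters and then, if any counter equals $m$, to reset the highest such level and all levels below it.
All levels start in the reset state.

\begin{algorithm}[t]
\caption{Answering a query $\phi$}\label{alg:oracle}
\begin{algorithmic}[1]
\WHILE{$|a_\ell(\phi)-a_{\ell+1}(\phi)|>\tau$ for some $1\le\ell<\Lambda$}
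\STATE Take the least such $\ell$, and let $s=\sign(a_\ell(\phi)-a_{\ell+1}(\phi))$
\STATE Append $s\phi$ to list $\ell$ and $-s\phi/2$ to list $\ell+1$
\STATE Tick levels $\ell$ and $\ell+1$
\ENDWHILE
\STATE Let $s=\sign(a_1(\phi))$, tick level $1$, and \textbf{return} $s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
Let $\beta\in(0,1)$, $\Lambda=\lfloor\log_2K\rfloor+1$, $\lambda\ge\log(32\Lambda K/\beta)$, $N\ge\lambda/v$ and $\tau=150A^2v$.
Fix an analyst with memory $m$ and $K$ rounds.
With probability at least $1-\beta$, the following holds until the first inadmissible query.
Algorithm~\ref{alg:oracle} executes its loop at most $K/2$ times in total, and every answer $s$ to a query $\phi$ satisfies $s\,\E\phi\ge-\Lambda\tau$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: An idealized run.}

Add a level $\Lambda+1$ that has no list or counter and whose estimate is $a_{\Lambda+1}(\phi)=\E\phi$.
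Allow $\ell=\Lambda$ in the loop, and stop at the first inadmissible query.
Call a pass through the loop with index $\ell$ an \emph{event of type $\ell$}, and call an answer an event of type $0$.
Level $\ell$ is ticked exactly by the events of types $\ell-1$ and $\ell$.

A \emph{window} of level $\ell$ is a period that begins at the start of the run or just after a reset of that level, and lasts until its next reset.
When $\theta\phi$ is appended to list $\ell$, we charge level $\ell$ the \emph{excess} $\theta(a_\ell(\phi)-\E\phi)$, computed just before the append.

\noindent\textbf{Step 2: Each window has a short description.}

Fix $\ell\le\Lambda$ and condition on blocks $1,\dots,\ell-1$.
The \emph{record} of an initial part of a window consists of the analyst's state when the window begins, followed by the round, type and sign of each event that ticks level $\ell$.
We claim that the record determines list $\ell$.

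For $\ell=1$, the record contains all answers, so it determines all queries.
For $\ell\ge2$, we replay the window, at whose start the levels $1,\dots,\ell$ are all in the reset state.
If the loop condition holds for some index at most $\ell-2$, perform that event with the least such index.
Otherwise, if the next entry of the record belongs to the current round, perform it on the levels up to $\ell$.
Otherwise, answer the query.
This reproduces the run, because the loop always chooses the least index.
Events of type greater than $\ell$ affect the levels up to $\ell$ only through a reset, which ends the window.
The replay never reads block $\ell$ or any higher block.

\noindent\textbf{Step 3: Bound the excess of every window.}

Set $\iota=0$ for the first window of a level and $\iota=1$ for its later windows.
There are at most $2^{\iota m}(4K)^h$ records with $h$ events, where $1\le h\le m$.
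Apply Lemma~\ref{lem:excess} with $t=(h+\iota m)\lambda$ to each record whose replay produces a list of admissible queries.
The total failure probability over all levels is at most
\[
4\Lambda\sum_{h\ge1}(4Ke^{-\lambda})^h\le32\Lambda Ke^{-\lambda}\le\beta.
\]
Outside this event, every initial part of a window with $h$ ticks has total excess at most $10A^2v(h+\iota m)$.

\noindent\textbf{Step 4: Count the events.}

Consider any finite initial part of the run.
Let $n_\ell$ be the number of events of type $\ell$, let $E_\ell=n_{\ell-1}+n_\ell$, and let $X_\ell$ be the total excess of level $\ell$.
Each reset of level $\ell$ uses up $m$ ticks of some level $j\ge\ell$.
Hence Step 3 gives $X_\ell\le10A^2v\,(E_\ell+\sum_{j=\ell}^\Lambda E_j)$.
Put $\Sigma=\sum_{\ell=1}^\Lambda2^\ell n_\ell$.
Since $n_0\le K$,
\begin{equation}\label{eq:count}
\sum_{\ell=1}^\Lambda2^\ell X_\ell\le30A^2v\sum_{\ell=1}^\Lambda2^\ell E_\ell\le\frac\tau5(2K+3\Sigma).
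\end{equation}
An event of type $\ell\ge1$ contributes to the left-hand side the amount
\[
2^\ell s\,(a_\ell-\E\phi)-2^{\ell+1}\frac s2\,(a_{\ell+1}-\E\phi)=2^\ell|a_\ell-a_{\ell+1}|>2^\ell\tau .
\]
The unknown mean cancels here, and for $\ell=\Lambda$ the second term is zero.
So \eqref{eq:count} gives $5\Sigma\le2K+3\Sigma$, that is, $\Sigma\le K$.

It follows that the loop is executed at most $K/2$ times.
Since $2^\Lambda>K$, we also have $n_\Lambda=0$, so the idealized run is the actual run.
When an answer is given, all $\Lambda$ adjacent pairs of estimates differ by at most $\tau$.
Thus $|a_1(\phi)-\E\phi|\le\Lambda\tau$, which implies the claim.
\end{proof}

\subsection{Application to Online-to-Nonconvex Conversion}

Let $\epsilon\le L$ and $\alpha=\epsilon/6$.
We reduce a gradient to scalar queries by a randomized Hadamard transform, as in \cite{fgv}.
Let $d'\in[d,2d)$ be a power of two, and let $\mathsf h_1,\dots,\mathsf h_{d'}\in\{\pm1\}^d$ be the rows of the matrix formed by $d$ columns of a Hadamard matrix of order $d'$.

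The procedure $\textsc{Grad}(z)$ draws a uniform $\varsigma\in\{\pm1\}^d$ and forms the entrywise products $u_j=\mathsf h_j\circ\varsigma$.
Each $u_j$ is uniform on $\{\pm1\}^d$, and $\sum_ju_ju_j^\top=d'I$.
For each $j$, it starts from $c_j=0$ and $r=\sqrt dL$.
While $r>\alpha/2$, it sends Algorithm~\ref{alg:oracle} the query
\begin{equation}\label{eq:query}
\phi(\xi)=\clip\Bigl(\frac{\langle u_j,\nabla f(z;\xi)\rangle-c_j}{b}\Bigr),\qquad b=\frac{2r}{Mv},
\end{equation}
and on receiving $s$ it sets $c_j\leftarrow c_j+sr/4$ and $r\leftarrow3r/4$.
It returns $\frac1{d'}\sum_jc_ju_j$, rounded toward zero to the grid $\frac{\alpha}{2\sqrt d}\mathbb Z^d$.

Algorithm~\ref{alg:o2nc} uses this procedure with
\[
T=\Bigl\lceil\frac{9L^2}{\alpha^2}\Bigr\rceil,\quad
J=\Bigl\lceil\frac{2\Delta}{\alpha\delta}+2+\log\frac3\beta\Bigr\rceil,\quad
\eta=\frac\delta{2T},\quad
\rho=\frac{\delta\alpha}{2L},\quad
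\Phi(G)=\sqrt{\|G\|^2+4L^2T}.
\]
It asks at most $K=JTd'\lceil\log_{4/3}(2\sqrt dL/\alpha)\rceil$ queries.
It gives up and returns $x_0$ if the oracle executes its loop more than $K$ times.

\begin{algorithm}[t]
\caption{Online-to-nonconvex conversion with reweighted gradients}\label{alg:o2nc}
\begin{algorithmic}[1]
\STATE $y=x_0$
\FOR{$J$ epochs}
\STATE $G_0=0$
\FOR{$t=1,\dots,T$}
\STATE Let $D_t$ be $-\eta\nabla\Phi(G_{t-1})$, rounded toward zero to the grid $\frac{\eta\alpha}{L\sqrt d}\mathbb Z^d$
\STATE $z_t=y+\omega_tD_t+\rho\,\omega_t'$, with $\omega_t$ uniform on $[0,1]$ and $\omega_t'$ uniform on the unit ball
\STATE $g_t=\textsc{Grad}(z_t)$, \quad $G_t=G_{t-1}+g_t$, \quad $y\leftarrow y+D_t$
\ENDFOR
\STATE \textbf{if} $\|G_T\|\le5\alpha T$ \textbf{then return} $y$
\ENDFOR
\STATE \textbf{return} $x_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:goldstein}
There are absolute constants $C_0$ and $C$ with the following property.
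Suppose that Assumptions~\ref{ass:moment} and \ref{ass:balance} hold.
Let $\delta>0$, $\epsilon\in(0,L]$ and $\beta\in(0,1)$, and put
\[
\lambda=C_0\log\Bigl(\frac{\kappa d(L+B)}{\beta\epsilon}\Bigl(2+\frac\Delta{\delta\epsilon}\Bigr)\Bigr).
\]
If
\[
n\ge(C\kappa^2\lambda^3)^q\Bigl(d+\frac{dB}\epsilon+\Bigl(\frac\sigma\epsilon\Bigr)^q\Bigr),
\]
then Algorithm~\ref{alg:o2nc}, with the oracle parameters in \eqref{eq:params}, returns a $(\delta,\epsilon)$-Goldstein stationary point of $F$ with probability at least $1-\beta$.
It evaluates at most $JTn$ sample gradients and performs $O(Knd)$ further operations.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Memory and parameters.}

Once the random variables $\omega_t$, $\omega_t'$ and $\varsigma$ of all iterations are fixed, Algorithm~\ref{alg:o2nc} is a deterministic analyst.
Its state consists of the round number, $y$, the current sum $G_{t-1}$, and the answers received in the current call to \textsc{Grad}.
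Whatever the answers are, $|c_j|\le\sqrt dL$ and $\|D_t\|\le\eta$.
So each coordinate of $y$ takes at most $2JTL\sqrt d/\alpha+1$ values, and each coordinate of $G_{t-1}$ takes at most $4TdL/\alpha+1$ values.
For $C_0$ large enough, the analyst therefore has memory $m=\lceil d\lambda\rceil$.

Take $\bar\kappa=68\kappa$, take $A$, $\Lambda$ and $\tau$ as in Theorem~\ref{thm:oracle}, and set
\begin{equation}\label{eq:params}
M=602A^2\Lambda,\qquad
\frac1v=\max\Bigl\{mM^q,\ \Bigl(\frac{24\sqrt\lambda M\sigma}{\alpha}\Bigr)^q,\ \frac{4\sqrt\lambda MmB}{\alpha\nu_0}\Bigr\},\qquad
N=\Bigl\lceil\frac\lambda v\Bigr\rceil .
\end{equation}
Increasing $C_0$ if necessary, we have $\lambda\ge\max\{2,\Lambda\}$ and
\begin{equation}\label{eq:lambda}
e^\lambda\ge\max\{96\Lambda K/\beta,\ 16\sqrt dBM/\alpha\}.
\end{equation}
Since $q\ge2$, $M=O(\kappa^2\lambda)$ and $1/\nu_0=(8\kappa)^{q-1}$, the number $\Lambda N$ of samples used is at most the stated bound.

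Let $\mathcal V$ consist of the functions $\psi+\nu$, where $\psi\in\mathcal U$ and $\nu$ is centered, $\mathcal G$-measurable and bounded by $\nu_0/m$.
Lemma~\ref{lem:closure} shows that $\mathcal V$ has the required property, and \eqref{eq:mv} holds.
Hence the conclusion of Theorem~\ref{thm:oracle} holds with probability at least $1-\beta/3$.

\noindent\textbf{Step 2: The random directions have small moments.}

Call a pair $(z,u)$ \emph{good} if $z\in\Omega$ and
\[
\|\langle u,Z(z;\cdot)\rangle\|_p\le3\sqrt\lambda\,\sigma,\qquad
\Prb_\xi\bigl(|\langle u,V(z;\xi)\rangle|>2\sqrt\lambda B\bigr)\le2e^{-\lambda}.
\]
Fix $z\in\Omega$ and let $u$ be a uniform sign vector.
The inequalities of Minkowski and Khintchine give $\E_u\|\langle u,Z(z;\cdot)\rangle\|_p^\lambda\le(\sqrt\lambda\sigma)^\lambda$.
Hoeffding's inequality shows that the probability in the second condition has mean at most $2e^{-2\lambda}$.
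By Markov's inequality, each condition fails with probability at most $e^{-\lambda}$.

Every $z_t$ lies in $\Omega$ almost surely and is chosen before the sign vector used at $z_t$.
By \eqref{eq:lambda}, all pairs used by the algorithm are good with probability at least $1-\beta/3$.

\noindent\textbf{Step 3: All gradient estimates are accurate.}

Assume the events of Steps 1 and 2.
We show by induction that every query is admissible and that the search maintains $|\mu-c_j|\le r$, where $\mu=\langle u_j,\nabla F(z)\rangle$.
This inequality is true when the search starts.

Write the query \eqref{eq:query} as $\phi=\clip(Y+a)$, where $Y=\langle u_j,Z(z;\cdot)\rangle/b$ and $a=(\mu-c_j)/b$.
We have $1/b\le Mv/\alpha$ and $|a|\le Mv/2$.
By \eqref{eq:params}, $\E|Y|^p\le v/8$ and $(Mv)^p\le v\le1$.
Hence $\E|\phi|^p\le v/4+v/2\le v$.
Since $|a|\le1/2$, we also have
\[
\E|\phi-a-Y|\le\E\bigl[|Y|\mathbf 1\{|Y|>1/2\}\bigr]\le2\,\E|Y|^p\le v/4.
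\]
Let $V'$ equal $\langle u_j,V(z;\cdot)\rangle$ where this is at most $2\sqrt\lambda B$ in absolute value, and zero elsewhere.
Put
\[
\chi=\frac{\langle u_j,U(z;\cdot)\rangle+V'-\E V'}{b}.
\]
The function $\chi$ is centered, and $\chi\in\mathcal V$ by \eqref{eq:params}.
As $\langle u_j,V(z;\cdot)\rangle$ is centered and bounded by $\sqrt dB$, inequality \eqref{eq:lambda} gives $\E|Y-\chi|\le4\sqrt dBe^{-\lambda}/b\le v/4$.
Thus $\E|\phi-a-\chi|\le v/2$, and so $|\E\phi-a|\le v/2$.
It follows that $|\E\phi|\le Mv$ and $\E|\phi-\E\phi-\chi|\le v$.
The query is admissible.

By Theorem~\ref{thm:oracle}, its answer satisfies $sa\ge-\Lambda\tau-v/2\ge-Mv/4$.
Equivalently, $s(\mu-c_j)\ge-r/2$.
Since also $s(\mu-c_j)\le r$, the updated center is within $3r/4$ of $\mu$.
This completes the induction.

At the end, each $c_j$ has error at most $\alpha/2$.
The identity $\sum_ju_ju_j^\top=d'I$ then shows that $\frac1{d'}\sum_jc_ju_j$ is within $\alpha/2$ of $\nabla F(z)$.
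After rounding, at every iteration,
\begin{equation}\label{eq:accurate}
\|g_t-\nabla F(z_t)\|\le\alpha .
\end{equation}

\noindent\textbf{Step 4: Some epoch succeeds.}

Suppose that an epoch returns $y$.
All points $z_t$ of that epoch are within $T\eta+\rho\le\delta$ of $y$, and \eqref{eq:accurate} gives $\|\frac1T\sum_t\nabla F(z_t)\|\le6\alpha=\epsilon$.
So $y$ is $(\delta,\epsilon)$-Goldstein stationary.

Now consider an epoch with $\|G_T\|>5\alpha T$.
The function $\Phi$ is $1$-Lipschitz and $(2L\sqrt T)^{-1}$-smooth, and $\|g_t\|\le2L$.
Hence
\[
\|G_T\|\le\Phi(G_T)\le\sum_t\langle\nabla\Phi(G_{t-1}),g_t\rangle+3L\sqrt T,\qquad\text{where } 3L\sqrt T\le\alpha T.
\]
The rounding error in $D_t$ is at most $\eta\alpha/L$.
Together with \eqref{eq:accurate}, this gives
\[
\sum_t\langle D_t,\nabla F(z_t)\rangle\le-\eta\,(\|G_T\|-3\alpha T)\le-\alpha\delta .
\]
Let $F_\rho(y)$ be the average of $F$ over the ball of radius $\rho$ around $y$.
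The terms $F_\rho(y+D_t)-F_\rho(y)-\langle D_t,\nabla F(z_t)\rangle$ are martingale differences bounded by $2L\eta$.
By Azuma's inequality, their sum over the whole run exceeds $J\alpha\delta/2$ with probability at most $\exp(-\alpha^2JT/(8L^2))\le\beta/3$.

Outside this event, $J$ unsuccessful epochs would decrease $F_\rho$ by at least $J\alpha\delta/2\ge\Delta+\alpha\delta$.
This is impossible, because $F_\rho(x_0)-\inf F\le\Delta+L\rho=\Delta+\alpha\delta/2$.
\end{proof}

\begin{corollary}\label{cor:smooth}
Replace the Lipschitz condition in Assumption~\ref{ass:moment} by the condition that $\nabla F$ is $L_1$-Lipschitz.
Then $\widetilde O(d+dB/\epsilon+(\sigma/\epsilon)^q)$ samples suffice to find $x$ with $\|\nabla F(x)\|\le2\epsilon$ with high probability.
The dependence on $L_1$ and $\Delta$ is logarithmic, and the individual losses need not be smooth.
\end{corollary}

\begin{proof}
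Take $\delta=\epsilon/L_1$.
The preceding proof uses the Lipschitz property only within distance $J\delta$ of $x_0$, and $J$ does not depend on $L$.
On that ball we may take $L=\sqrt{2L_1\Delta}+J\epsilon$.
Finally, $\|\nabla F(x)\|\le\dist(0,\partial_\delta F(x))+L_1\delta$.
\end{proof}

\subsection{Optimality of the Sampling Term}

Both of our lower bounds use the following random multipliers.
Fix $\varrho\in(0,1]$, an integer $W\ge1$ and an index $j^*\in[W]$.
Let $\omega$ be Bernoulli with mean $\varrho$, and let $s_j$ and $s_j'$ be random signs, all independent.
The signs are uniform, except that $\E s_{j^*}=1/2$.
Define
\begin{equation}\label{eq:Y}
Y_j=\frac{2\omega}{\varrho}s_j+\varrho^{-1/q}s_j',\qquad j\in[W].
\end{equation}
The \emph{null law} of $Y=(Y_j)$ is obtained by making $s_{j^*}$ uniform as well.

\begin{lemma}\label{lem:Y}
We have $\E Y_j=\mathbf 1\{j=j^*\}$ and $\|\max_j|Y_j|\|_p\le3\varrho^{-1/q}$.
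The Kullback--Leibler divergence of the law of $Y$ from the null law is at most $\varrho/4$.
Every linear combination of the variables $Y_j-\E Y_j$ is $\kappa_p$-balanced, where $\kappa_p=2\cdot8^{p+q}+16$.
\end{lemma}

\begin{proof}
The first two claims are immediate.
The sign $s_{j^*}$ affects $Y$ only when $\omega=1$, and its divergence from a uniform sign is at most $1/4$.

Write a linear combination as $\psi=X+S$, where $X$ is the term of index $j^*$, and put $a=\E|\clip(\psi)|^p$.
Given $X$, the variable $S$ is symmetric.
Since $\max\{|X+S|,|X-S|\}=|X|+|S|$, both $\E|\clip(X)|^p$ and $\E|\clip(S)|^p$ are at most $2a$.
The quantity $\frac12(\clip(X+S)+\clip(X-S))-\clip(X)$ lies in $[-1,1]$ and vanishes if $|X|,|S|\le1/2$.
Hence
\[
|\E\clip(\psi)|\le|\E\clip(X)|+\Prb(|X|>1/2)+\Prb(|S|>1/2)\le|\E\clip(X)|+16a .
\]
Finally, $\|Y_{j^*}-1\|_p\le4\varrho^{-1/q}$, and Jensen's inequality gives $\|Y_{j^*}-1\|_1\ge\varrho^{-1/q}$.
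By Lemma~\ref{lem:smallball}, $|\E\clip(X)|\le8^{p+q}\cdot2a$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\sigma\ge8\epsilon$, $L\ge2\epsilon$ and $\Delta\ge4\delta\epsilon$.
Suppose that a learner finds a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$ whenever Assumptions~\ref{ass:moment} and \ref{ass:balance} hold with $\kappa=\kappa_p$ and $B=0$.
Then $n>\frac12(\sigma/8\epsilon)^q$.
\end{proposition}

\begin{proof}
Take $x_0=0$, $W=1$ and $\varrho=(8\epsilon/\sigma)^q$.
Let $f(x;\xi)=\epsilon(1+\xi)|x_1-2\delta|+\epsilon(1-\xi)|x_1+2\delta|$, where $\xi$ is distributed as $Y_1$ or as $-Y_1$.
Both instances satisfy the assumptions by Lemma~\ref{lem:Y}.
Their risks are $2\epsilon|x_1\mp2\delta|$, which have no common $(\delta,\epsilon)$-Goldstein stationary point.
The two laws of $\xi$ are within total variation distance $\varrho/2$.
If $n\le1/(2\varrho)$, the two success probabilities therefore sum to at most $5/4$.
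\end{proof}

\begin{remark}
For $B=0$, Theorem~\ref{thm:goldstein} and Proposition~\ref{prop:lower} identify the minimax error as $\widetilde\Theta(\sigma n^{-(p-1)/p})$ whenever $n$ exceeds $d$ by a polylogarithmic factor.
In this range, finding a stationary point is statistically no harder than estimating one gradient.
\end{remark}

\section{Generalization Bounds for Near-Stationarity}\label{sec:near}

We now show that for near-stationarity the dimension must multiply the cost of the noise.

\subsection{The Problem Setting}

We use the nonsmooth assumption of \cite{chen}.

\begin{assumption}\label{ass:lip}
Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz with $\E L(\xi)^p\le L^p$, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}

By Rademacher's theorem, Fubini's theorem and dominated convergence, this implies Assumption~\ref{ass:moment} with $\sigma=2L$.
A learner is any randomized map from samples to $\R^d$.
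It knows the loss $f$ and has unlimited computation.

\subsection{Lower Bound for Near-Stationarity}

\begin{theorem}\label{thm:near}
Let $d\ge1000$, $\epsilon\le L/336$, $\Delta\ge240\delta\epsilon$ and
\[
n<\frac d{128}\Bigl(\frac L{336\,\epsilon}\Bigr)^q .
\]
There are a loss $f$ and a finite family of distributions satisfying Assumption~\ref{ass:lip} with the following property.
For every learner that uses $n$ samples, there is a distribution in the family under which its output is $(\delta,\epsilon)$-near-stationary with probability less than $1/2$.
All these distributions also satisfy Assumption~\ref{ass:balance} with $\kappa=\kappa_p$ and $B=12\epsilon$.
\end{theorem}

The stationary points will lie at the far end of one of exponentially many channels.
The gradient at the entrance of that channel reveals its direction, and the gradient at a known point can be estimated at a dimension-independent cost.
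So the entrance itself has to be hidden.
The next lemma does this with bounded noise in a single coordinate.

Identify the nodes $t$ of the complete $W$-ary tree of depth $H$ with the $W$-adic intervals $I_t\subseteq[0,1)$.
The \emph{label} of a leaf is its position in $[W]$ among its siblings.
A \emph{marking} chooses one child of every internal node.
Following the marks from a node $t$ leads to a leaf; let $z_t$ be its midpoint and $j_t$ its label.
For the root we write $z^*$ and $j^*$.

\begin{lemma}\label{lem:hide}
For all $n$ and $W\ge2$, there is a depth $H$ with the following property.
To each marking one can assign a random step function $g:\R\to[-3,3]$, with finitely many possible outcomes, such that $\E g(z)=\sign(z-z^*)$ for all $z$.
If the marking is uniformly random, then every estimator that sees $n$ independent copies of $g$ guesses $j^*$ with probability at most $3/\sqrt W$.
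\end{lemma}

\begin{proof}
Toss a fair coin at each internal node, and define $g_t:I_t\to[-3,3]$ from the leaves upward.
For a leaf, let $g_t(z)=\sign(z-z_t)$.
For an internal node $t$, a child $c$ and $z\in I_c$, let
\[
g_t(z)=\begin{cases}
g_c(z),&\text{if $c$ is marked or the coin at $t$ shows heads},\\
2\sign(z-z_t)-\sign(z-z_c),&\text{otherwise}.
\end{cases}
\]
By induction, $\E g_t(z)=\sign(z-z_t)$.
Let $g$ be the function of the root, extended by $-1$ on $(-\infty,0)$ and by $1$ on $[1,\infty)$.

Call a node \emph{silent} if its coin shows heads in all $n$ copies.
Choose $H$ so that $(1-2^{-n})^H\le1/W$.
Then the marked path from the root contains a silent node, except with probability at most $1/W$.
Condition on the event that the first such node is $t$.
This event depends only on the coins and on the marks at the strict ancestors of $t$.

On this event, the observed functions do not depend on the mark at $t$.
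Indeed, $g_t=g_c$ on every child $c$ of $t$.
An ancestor $t'$ uses $z_{t'}$ only through $\sign(z-z_{t'})$ on its unmarked children, and this sign is determined by the mark at $t'$.

Given all coins and all other marks, $j^*$ is therefore distributed as $j_c$ for a uniform child $c$ of $t$, independently of the estimator's output.
Call this distribution $\pi$.
The conditional success probability is at most $\max_j\pi_j\le(\sum_j\pi_j^2)^{1/2}$.
For distinct children $c$ and $c'$, the labels $j_c$ and $j_{c'}$ are independent and uniform, or distinct if the children are leaves.
Hence $\E\sum_j\pi_j^2\le2/W$.
The total success probability is at most $1/W+\sqrt{2/W}\le3/\sqrt W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
\noindent\textbf{Step 1: Construct the loss.}

Write $x=(y,z)\in\R^{d-1}\times\R$ and take $x_0=0$.
Let $W=\lfloor e^{(d-1)/64}\rfloor$.
There are unit vectors $w_1,\dots,w_W\in\R^{d-1}$ with $\langle w_i,w_j\rangle\le1/4$ for $i\ne j$, because a pair of normalized random sign vectors violates this with probability at most $e^{-(d-1)/32}$.
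Define
\[
\ell_j(u)=10\langle w_j,u\rangle-8\|u\|,\qquad h_j(u)=\min\{1,\max\{0,\ell_j(u)\}\}.
\]
Each $h_j$ is $18$-Lipschitz.
The sets $\{h_j>0\}$ are disjoint, since a point in two of them would force $\|w_i+w_j\|>1.6>\sqrt{2.5}$.

Take the tree of Lemma~\ref{lem:hide}.
Let $\zeta:\R\to\R^{d-1}$ equal $\eta w_j$ at the midpoint of every leaf with label $j$.
Let it be linear between consecutive midpoints and constant beyond the extreme ones.
Choose $\eta>0$ so small that $\zeta$ is $\frac1{36}$-Lipschitz.
The map $u(x)=y+\zeta(z)$ is $2$-Lipschitz and does not depend on the marking.

Each marking defines a distribution of $\xi=(g,Y)$.
Here $g$ is given by Lemma~\ref{lem:hide}, and $Y$ is independent of $g$ and given by \eqref{eq:Y}, with the same index $j^*$ and with $\varrho=(336\epsilon/L)^q$.
Define
\[
f_0(x;\xi)=\int_0^zg(s)\,ds+\|y\|-\sum_{j=1}^WY_jh_j(u(x)).
\]
Its mean is $F_0(x)=|z-z^*|-z^*+\|y\|-h_{j^*}(u(x))$.

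\noindent\textbf{Step 2: Locate the stationary points.}

Drop the index $j^*$ from $w$, $\ell$ and $h$.
We claim that if $h(u(x))<1$, then every element of $\partial F_0(x)$ has norm at least $1/2$.

The function $h(u(x))$ is $\frac12$-Lipschitz in $z$.
So if $z\ne z^*$, the last coordinate of every subgradient is within $1/2$ of $\sign(z-z^*)$.

If $z=z^*$, then $u=u(x)=y+\eta w$.
By the sum and chain rules \cite{clarke}, the $y$-component of every subgradient has the form $a-b$, with $a\in\partial\|\cdot\|(y)$ and $b\in\partial h(u)$.
The gradients of $h$ are $0$ and vectors $10w-8u'/\|u'\|$, so $\langle b,w\rangle\ge0$ always.
There are three cases.
\begin{itemize}[leftmargin=0.6cm]
\item If $\ell(u)>0$, then $b=10w-8u/\|u\|$, and $\langle a-b,w\rangle\le1-10+8=-1$.
\item If $u=0$, then $y=-\eta w$ and $a=-w$, so $\langle a-b,w\rangle\le-1$.
\item If $u\ne0$ and $\ell(u)\le0$, then $y\ne0$ because $\ell(\eta w)>0$, and so $a=y/\|y\|$.
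Either $b=0$, or $\ell(u)=0$ and $b$ is a multiple of $10w-8u/\|u\|$.
In both cases $\langle b,u\rangle=0$.
Hence $\langle b,y\rangle=-\eta\langle b,w\rangle\le0$ and $\langle a-b,a\rangle\ge1$.
\end{itemize}
This proves the claim.

Suppose that $x$ is within $1/40$ of a point that has a subgradient of norm less than $1/2$.
Then $h_{j^*}(u(x))\ge1-36/40>0$.
By disjointness, such a point $x$ determines $j^*$.

\noindent\textbf{Step 3: Rescale and check the assumptions.}

Let $f(x;\xi)=120\delta\epsilon\,f_0(x/(40\delta);\xi)$, which multiplies subgradients by $3\epsilon$.
By Step 2, every $(\delta,\epsilon)$-near-stationary point of $F$ determines $j^*$.

Since $F_0(0)-\inf F_0\le2$, the initial gap is at most $240\delta\epsilon$.
By disjointness, $f(\cdot;\xi)$ has Lipschitz constant at most $3\epsilon(4+36\max_j|Y_j|)$.
Lemma~\ref{lem:Y} bounds the $p$th norm of this quantity by $336\epsilon\varrho^{-1/q}=L$.
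So Assumption~\ref{ass:lip} holds.

For Assumption~\ref{ass:balance}, let $\mathcal G$ be generated by $g$.
The part $V$ comes from $g-\E g$, so $\|V\|\le12\epsilon$.
Every element of $\mathcal U$ is a linear combination of the $Y_j-\E Y_j$, which are independent of $\mathcal G$.
Lemma~\ref{lem:Y} applies.

\noindent\textbf{Step 4: Bound the information about $j^*$.}

Suppose that a learner succeeds with probability at least $1/2$ for every marking.
Let $\Prb$ be the joint law of a uniform marking, the sample and the output.
Let $\mathbb Q$ be the same law with every copy of $Y$ drawn from the null law.
Let $\mathcal E$ be the event that the output $x$ satisfies $h_{j^*}(u(x/(40\delta)))>0$.

Then $\Prb(\mathcal E)\ge1/2$.
Lemma~\ref{lem:hide} gives $\mathbb Q(\mathcal E)\le3/\sqrt W$, and Lemma~\ref{lem:Y} gives $\mathrm{KL}(\Prb\,\|\,\mathbb Q)\le n\varrho/4$.
By the data processing inequality,
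\[
\frac12\log\frac{\sqrt W}3\le\Prb(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\frac{n\varrho}4+\log2 .
\]
Therefore $n\varrho\ge\log W-5\ge(d-1)/64-6\ge d/128$, which contradicts the assumption on $n$.
\end{proof}

\begin{remark}
For uniformly $L$-Lipschitz losses, the same proof gives $n=\Omega(dL^2/\epsilon^2)$.
Replace \eqref{eq:Y} by $Y_j=s_j/\theta$, where $\theta=120\epsilon/L$ and the signs are uniform except that $\E s_{j^*}=\theta$.
The divergence per sample is then at most $\theta^2$.
\end{remark}

\begin{remark}
Let $\hat x$ minimize $F(\cdot)+\|\cdot-x\|^2/(2\mu)$.
The Moreau envelope criterion $\|x-\hat x\|/\mu\le\epsilon$ implies that $x$ is $(\mu\epsilon,\epsilon)$-near-stationary.
Theorem~\ref{thm:near} therefore applies to this criterion, and weak convexity cannot be dropped from the dimension-independent guarantees of \cite{ddmodel,lei}.
On the same instances, Theorem~\ref{thm:goldstein} finds a $(\delta,\epsilon)$-Goldstein stationary point with $\widetilde O(d+(L/\epsilon)^q)$ samples.
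\end{remark}

\subsection{A Matching Upper Bound}

A standard net argument shows that Theorem~\ref{thm:near} is tight up to a logarithm.
The resulting learner is not computationally efficient.

\begin{proposition}\label{prop:net}
Suppose that Assumption~\ref{ass:lip} holds and $\epsilon\le L$.
There is a learner that finds a $(\delta,\epsilon)$-near-stationary point with probability at least $1-\beta$ from
\[
n=O\Bigl(\Bigl(\frac{256L}\epsilon\Bigr)^q\Bigl(d\log\Bigl(\frac L\epsilon\Bigl(2+\frac\Delta{\delta\epsilon}\Bigr)\Bigr)+\log\frac1\beta\Bigr)\Bigr)
\]
samples.
\end{proposition}

\begin{proof}
Let $r=\delta\epsilon/(8L)$ and $R=16\Delta/\epsilon+\delta$.
Take an $r$-net $\mathcal N$ of the ball of radius $R$ around $x_0$ that contains $x_0$ and has at most $(3R/r)^d$ points.

For $x,x'\in\mathcal N$ at distance at most $2\delta$, the variable $f(x';\xi)-f(x;\xi)$ has centered $p$th moment at most $(4\delta L)^p$.
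Independent centered variables satisfy $\E|\sum_iX_i|^p\le2\sum_i\E|X_i|^p$ \cite{vbe}.
So an average of $\lceil(256L/\epsilon)^q\rceil$ copies is within $\delta\epsilon/8$ of $F(x')-F(x)$ with probability at least $3/4$.
Medians of $O(\log(|\mathcal N|/\beta))$ such averages have this accuracy for all pairs at once, with probability at least $1-\beta$.

Start at $x_0$.
While some net point within $2\delta$ has estimated difference at most $-\delta\epsilon/4$, move to it.
Each move lowers $F$ by at least $\delta\epsilon/8$, so the walk stops at a point $x$ within $16\Delta/\epsilon$ of $x_0$.
For every $y$ with $\|y-x\|\le\delta$, we then have $F(y)\ge F(x)-3\delta\epsilon/8-Lr=F(x)-\delta\epsilon/2$.
Hence a minimizer $y$ of $F(\cdot)+\epsilon\|\cdot-x\|$ over this ball lies in its interior, and $\dist(0,\partial F(y))\le\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

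We have shown that the two standard notions of nonsmooth stationarity have different statistical costs under heavy-tailed noise.
For balanced noise, a Goldstein stationary point can be learned from a number of samples that is, up to logarithms, the dimension plus the cost of one gradient estimate.
Near-stationarity requires the product of these two quantities, however much computation is available.

Our bound for Goldstein stationarity is proved optimal only when its sampling term dominates.
We have not shown that the terms $d$ and $dB/\epsilon$ are necessary, and the theorem does not cover heavy-tailed noise that violates Assumption~\ref{ass:balance}.
For near-stationarity, a logarithmic factor separates the upper and lower bounds.

\end{document}
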